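\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{An elementary regret analysis for nonlinear parametric models\\ in Bayesian optimization}
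\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear model can be made to explore by regularizing it toward a new random initialization at every round and querying its maximizer. Using kernel-based confidence bounds, \citet{Oliveira2026} proved that this form of approximate Thompson sampling has regret $\bigo(\sqrt{T}\operatorname{polylog}T)$ on a finite domain. We give a short elementary proof of that theorem. A single inequality, obtained by comparing the training loss of the fitted model with that of the true one, shows both that the optimum is queried at a linear rate and that every other point is queried rarely. The argument involves no operators, posterior variances or concentration inequalities. It also needs weaker assumptions and gives more: the regret is almost surely polylogarithmic, with an exponent that is optimal in the worst case.
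\end{abstract}

\section{Introduction}

Bayesian optimization (BO) chooses each evaluation of an unknown objective with the help of a model fitted to the earlier ones. When the model is a Gaussian process (GP), regret can be bounded through posterior variances and information gain \citep{Srinivas2010}. A finite neural network comes with no such variance. It can still explore if its training is anchored at a random draw of its parameters \citep{Osband2018,Pearce2020}, but the fit is then the solution of a nonconvex problem on adaptively chosen data.

\citet[Thm.~4.4]{Oliveira2026} established a regret guarantee for such a policy. For a realizable objective with a unique optimum on a finite domain, and a regularization weight of order $\log^q t$ with $q>1$, that theorem states that
\begin{equation}
    R_T \in \bigo\bigl(\sqrt{T}\,(\log T)^{\zeta+q(1+\deff/4)}\bigr)
    \quad\text{with probability at least } 1-\delta,
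    \label{eq:original}
\end{equation}
where $\zeta$ and $\deff$ describe the tail and the small-ball probabilities of the initialization. Its proof transfers the problem to a GP. It introduces an auxiliary estimator in a reproducing kernel Hilbert space (RKHS), controls it by a self-normalized inequality for Hilbert-valued martingales, and converts the resulting widths into posterior variances. The variances at the optimum are then bounded by counting initializations in shrinking balls, and those at the queries by information gain.

This paper proves \eqref{eq:original} without that transfer. The fitted parameters have training loss no larger than the true parameters. After one square is completed at each point of the domain, this comparison becomes
\begin{equation*}
    \text{distance(fit, initialization)}^2
    +\frac{\text{const}}{\lambda_t}\sum_x \text{visits}(x)\cdot\text{error}(x)^2
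    \le \text{distance(truth, initialization)}^2+o(1),
\end{equation*}
where $\lambda_t$ is the regularization weight and the $o(1)$ comes from a strong law of large numbers. We use each term on the left once. By the first, an initialization in a \emph{fixed} ball around the truth leads to a query at the optimum, so the optimum receives a positive fraction of all queries. By the second, a suboptimal point can be chosen only if it, or the optimum, has had at most polylogarithmically many visits. Together these give $R_T\in\bigo((\log T)^{q+2\zeta})$ almost surely, which implies \eqref{eq:original}. The complete argument is in Appendices~\ref{app:basic}--\ref{app:regret}.

\section{Problem setting and background}

We work in the regression setting of \citet{Oliveira2026} and keep most of its notation. Where we weaken an assumption, we check that the original one implies ours.

\subsection{Sequential optimization}

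Let $\X$ be a finite set with at least two points and let $\Y\subseteq\R$ be an interval. The model class consists of functions $g_\theta=g(\cdot,\theta):\X\to\Y$, indexed by $\theta\in\Theta$. The objective is $f=g_{\theta_\star}$ for some $\theta_\star\in\Theta$, and it has a unique maximizer $x^\star$. In round $t\ge1$ the algorithm queries $x_t\in\X$ and observes $y_t\in\Y$. For a filtration $(\F_t)_{t\ge0}$, the query $x_t$ is $\F_{t-1}$-measurable and $y_t$ is $\F_t$-measurable. Define the gaps, visit counts and cumulative regret by
\begin{equation*}
    \Delta_x:=f(x^\star)-f(x),\qquad
    N_t(x):=\sum_{i=1}^t\ind[x_i=x],\qquad
    R_T:=\sum_{t=1}^T\Delta_{x_t}=\sum_{x\ne x^\star}\Delta_xN_T(x),
\end{equation*}
and let $\Delta:=\min_{x\ne x^\star}\Delta_x>0$.

\subsection{Loss functions and noise}

Models are trained with a pointwise loss $\ell:\Y\times\Y\to\R$. Dots denote derivatives in its first argument.

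\begin{assumption}[Loss and noise]
\label{a:loss}
The loss is twice differentiable in its first argument, with $\ddot\ell\ge\alpha>0$. For some $\sigma<\infty$ and all $t\ge1$, the variables $\varepsilon_t:=\dot\ell(f(x_t),y_t)$ satisfy $\E[\varepsilon_t\mid\F_{t-1}]=0$ and $\E[\varepsilon_t^2\mid\F_{t-1}]\le\sigma^2$.
\end{assumption}

The original theorem has the same curvature condition and requires sub-Gaussian noise: $\E[e^{s\varepsilon_t}\mid\F_{t-1}]\le e^{s^2\sigma^2/2}$ for all $s\in\R$. In that case, Jensen's inequality gives $s\,\E[\varepsilon_t\mid\F_{t-1}]\le s^2\sigma^2/2$, and $\cosh u\ge1+u^2/2$ gives $1+s^2\E[\varepsilon_t^2\mid\F_{t-1}]/2\le e^{s^2\sigma^2/2}$. Letting $s\to0$ from both sides yields our two moment conditions.

\section{Metric view of nonlinear models}

The regularizer will be the square of a pseudometric $\rho$ on $\Theta$. All we need from it is that nearby parameters make similar predictions.

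\begin{assumption}[Regularizer]
\label{a:metric}
There is $\kappa\in(0,\infty)$ such that $|g_\theta(x)-g_{\theta'}(x)|\le\kappa\rho(\theta,\theta')$ for all $x\in\X$ and $\theta,\theta'\in\Theta$.
\end{assumption}

\paragraph{RKHS regularization.}
\citet{Oliveira2026} takes a kernel $k_\Theta$ whose RKHS $\Hs_\Theta$ contains every $g(x,\cdot)$, and sets $\rho(\theta,\theta')=\|g_\theta-g_{\theta'}\|_\G$. Here $\|\cdot\|_\G$ is the norm of the RKHS $\Hs_\G$ with kernel $k_\G(x,x')=\langle g(x,\cdot),g(x',\cdot)\rangle_{\Hs_\Theta}$. Since $h(x)=\langle h,k_\G(\cdot,x)\rangle_\G$ for $h\in\Hs_\G$, the Cauchy--Schwarz inequality gives Assumption~\ref{a:metric} with $\kappa^2=\max_xk_\G(x,x)$.

\paragraph{Parameter-space regularization.}
For computation, the same paper uses the distance $\|k_\Theta(\cdot,\theta)-k_\Theta(\cdot,\theta')\|_{\Hs_\Theta}$. It satisfies Assumption~\ref{a:metric} with the same $\kappa$, because $g_\theta(x)=\langle k_\Theta(\cdot,\theta),g(x,\cdot)\rangle_{\Hs_\Theta}$. One proof therefore covers both versions.

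\section{On the cumulative regret of randomized regularized training}

We now define the policy, state two lemmas about the fitted model, and give the regret bound. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Randomized policies}

Let $\theta_{0,0},\theta_{1,0},\dots$ be independent draws from a prior $\Pi_0$ on $\Theta$, and let $(\lambda_t)_{t\ge1}$ be a deterministic, positive, non-decreasing sequence. The first query maximizes $g_{\theta_{0,0}}$. For $t\ge1$, the policy forms the training loss
\begin{equation*}
    L_t(\theta):=\frac{\lambda_t}{2}\rho(\theta,\theta_{t,0})^2+\sum_{i=1}^t\ell(g_\theta(x_i),y_i)
\end{equation*}
and chooses $\theta_t\in\argmin_{\theta\in\Theta}L_t(\theta)$ and $x_{t+1}\in\argmax_{x\in\X}g_{\theta_t}(x)$. As in the original formulation, the minimizer is taken to exist. Ties may be broken by any measurable rule. We write $\rho_t:=\rho(\theta_\star,\theta_{t,0})$, so that $\rho_0,\rho_1,\dots$ are independent and identically distributed (i.i.d.).

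\begin{assumption}[Prior]
\label{a:prior}
For every $r>0$, we have $\Prob[\rho_0\le r]>0$. For some non-decreasing $\psi_0:(0,\infty)\to(0,\infty)$ and every $s>0$, we have $\Prob[\rho_0>\psi_0(s)]\le e^{-s}$.
\end{assumption}

The second condition is unchanged from the original theorem. The first follows from its requirement that $\Prob[\rho_0\le r]\ge c_\star r^{\deff}$ for some $c_\star>0$ and all small $r$.

\subsection{Error bounds}

The noise enters the analysis through one scalar per round. With the convention $0/0=0$, define
\begin{equation*}
    S_t(x):=\sum_{i=1}^t\varepsilon_i\,\ind[x_i=x],\qquad
    w_t:=\frac{2}{\alpha\lambda_t}\sum_{x\in\X}\frac{S_t(x)^2}{N_t(x)}.
\end{equation*}

\begin{lemma}
\label{lem:basic}
Under Assumption~\ref{a:loss}, the error $h_t:=g_{\theta_t}-f$ satisfies, for every $t\ge1$,
\begin{equation}
    \rho(\theta_t,\theta_{t,0})^2+\frac{\alpha}{2\lambda_t}\sum_{x\in\X}N_t(x)h_t(x)^2\le\rho_t^2+w_t.
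    \label{eq:basic}
\end{equation}
\end{lemma}

This inequality is deterministic. It compares two values of $L_t$, so it needs no convexity or smoothness in $\theta$.

\begin{lemma}
\label{lem:noise}
Under Assumption~\ref{a:loss}, if $\sum_{n\ge1}1/(n\lambda_n)<\infty$, then $w_t\to0$ almost surely.
\end{lemma}

For $\lambda_t\asymp\log^qt$, the series converges exactly when $q>1$, which is the range allowed in \eqref{eq:original}.

\subsection{Approximate Thompson sampling}

\begin{theorem}[Approximate Thompson sampling regret]
\label{thm:regret}
Let Assumptions~\ref{a:loss}--\ref{a:prior} hold, with $\psi_0(s)\in\bigo(s^\zeta)$ as $s\to\infty$ for some $\zeta>0$, and let $\lambda_t\asymp\log^qt$ for some $q>1$. For $t\ge2$, put
\begin{equation*}
    B_t:=\frac{4\lambda_t}{\alpha}\bigl(1+\psi_0(2\log t)^2\bigr).
\end{equation*}
Then, almost surely, there is a finite $\tau$ such that
\begin{equation}
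    N_T(x)\le\tau+\frac{B_T}{\Delta_x^2}\qquad\text{for all }x\ne x^\star\text{ and }T\ge2.
    \label{eq:visits}
\end{equation}
Consequently, $R_T\in\bigo((\log T)^{q+2\zeta})$ almost surely. In particular, \eqref{eq:original} holds for every $\delta\in(0,1]$ and $\deff>0$.
\end{theorem}

Each hypothesis above follows from those of \citet[Thm.~4.4]{Oliveira2026}, so that theorem is recovered in full.

\begin{remark}
The implication does not depend on how the constant in \eqref{eq:original} is interpreted. Since $R_T/\sqrt T\to0$ almost surely, the bound eventually holds with any positive leading constant, including one independent of the gaps. Moreover, $\sup_{T\ge2}R_T/(\log T)^{q+2\zeta}$ is an almost surely finite random variable. Hence, for each $\delta$, there is a deterministic $C_\delta$ such that, with probability at least $1-\delta$, we have $R_T\le C_\delta(\log T)^{q+2\zeta}$ for all $T\ge2$.
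\end{remark}

\section{Sharpness and confidence bounds}

The two observations in this section are not used in the proof of Theorem~\ref{thm:regret}.

\paragraph{Sharpness.}
The exponent in Theorem~\ref{thm:regret} cannot be reduced, even under the original assumptions.

\begin{proposition}
\label{prop:sharp}
For every $\zeta>0$ and every non-decreasing schedule $\lambda_t\asymp\log^qt$ with $q>1$, there is a noiseless three-point problem satisfying the hypotheses of \citet[Thm.~4.4]{Oliveira2026} on which $R_T\in\Omega((\log T)^{q+2\zeta})$ almost surely.
\end{proposition}

\paragraph{Confidence bounds on general domains.}
Comparing losses directly also removes the auxiliary estimator from the confidence bound of \citet[Thm.~4.1]{Oliveira2026}, in which $\X$ may be infinite. Take the RKHS regularizer, and write
\begin{equation*}
    \phi(x):=k_\G(\cdot,x),\quad
    A_t:=\alpha\sum_{i\le t}\phi(x_i)\otimes\phi(x_i),\quad
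    H_t:=\lambda_tI+A_t,\quad
    \xi_t:=\sum_{i\le t}\varepsilon_i\phi(x_i).
\end{equation*}
Expanding the squared norm in $L_t$ and using $\ddot\ell\ge\alpha$ gives
\begin{equation*}
    0\ge L_t(\theta_t)-L_t(\theta_\star)\ge\langle\lambda_t(f-g_{\theta_{t,0}})+\xi_t,\,h_t\rangle_\G+\tfrac12\|h_t\|_{H_t}^2.
\end{equation*}
Two applications of Cauchy--Schwarz, together with $H_t\succeq\lambda_tI$, yield
\begin{equation*}
    |h_t(x)|\le\|h_t\|_{H_t}\|\phi(x)\|_{H_t^{-1}}
    \le2\bigl(\sqrt{\lambda_t}\,\rho_t+\|\xi_t\|_{H_t^{-1}}\bigr)\|\phi(x)\|_{H_t^{-1}}.
\end{equation*}
The probabilistic step for this bound stays as in the original. Fix $0<\lambda_0\le\lambda_1$ and let $K_t:=[k_\G(x_i,x_j)]_{i,j\le t}$. For separable $\Hs_\G$ and conditionally $\sigma^2$-sub-Gaussian $\varepsilon_t$, \citet[Cor.~3.6]{AbbasiYadkori2012} shows that, with probability at least $1-\delta$, for all $t$,
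\begin{equation*}
    \|\xi_t\|^2_{(\lambda_0I+A_t)^{-1}}\le\frac{2\sigma^2}{\alpha}\log\frac{\det(I+\alpha\lambda_0^{-1}K_t)^{1/2}}{\delta}.
\end{equation*}
Since $H_t\succeq\lambda_0I+A_t$, substitution recovers the confidence bound with its original constants.

\section{Related work}

The closest work is \citet{Oliveira2026}, which contains the only earlier proof of \eqref{eq:original} known to us. We take from it the policy and the idea that, under growing regularization, a favorable initialization forces a query at the optimum. There, an initialization is favorable if it lies within $\lambda_t^{-1/2}$ of the truth, which is how $\deff$ enters the rate. The comparison $L_t(\theta_t)\le L_t(\theta_\star)$ also appears there, as a way to relate the fitted model to the auxiliary estimator. Our changes are to work with this comparison alone, to fix the radius, and to count visits directly.

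The tools we use have a long history. Lemma~\ref{lem:basic} is a version of the basic inequality of M-estimation \citep{vandeGeer2000}. \citet{Slivkins2025} group the squared loss by arm and compare it with its value at the truth to bound the suboptimal pulls of an unrandomized greedy policy, under an identifiability condition. The plan of first showing that the best arm is played often, and then bounding the other counts, follows the analysis of Thompson sampling by \citet{Kaufmann2012}; see also \citet{Agrawal2012}. Almost-sure regret asymptotics are studied by \citet{Fan2022} and \citet{Wang2026}. The latter treats a profile-likelihood sampler under finite variance, and controls the analogue of $\sum_xS_t(x)^2/N_t(x)$ by the law of the iterated logarithm. Lemma~\ref{lem:noise} is a form of the martingale strong law \citep[see, e.g.,][]{Freedman1974}, and we prove it by the classical Kronecker argument.

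\section{Discussion and limitations}

On a finite domain, the regret of randomized regularized training can be read from inequality \eqref{eq:basic}. Each assumption has a separate role. The growth of $\lambda_t$ suppresses the noise, prior mass near the truth produces visits to the optimum, and the tail of the prior limits how much data an unlucky initialization can override.

Like \eqref{eq:original}, our result is asymptotic for a fixed problem. We do not estimate $\tau$, which can be very large when the gaps or the prior mass near $\theta_\star$ are small, and we do not claim a bound on expected regret. We also retain realizability and exact minimization of the training loss. Finally, counting visits relies on finiteness of $\X$. Kernel-based confidence bounds share information between points, and they remain a natural starting point for continuous domains.

\appendix

\section{Auxiliary results}

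Besides the first Borel--Cantelli lemma and the strong law for i.i.d.\ indicators, the proof of Theorem~\ref{thm:regret} uses only the following two textbook facts \citep[Chs.~2 and~4]{Durrett2019}.

\begin{lemma}[Martingale convergence]
\label{lem:martingale}
A real martingale $(M_t)$ with $\sup_t\E[M_t^2]<\infty$ converges almost surely to a finite limit.
\end{lemma}

\begin{lemma}[Kronecker]
\label{lem:kronecker}
If $0<a_1\le a_2\le\cdots$ tends to infinity and the real series $\sum_iu_i/a_i$ converges, then $a_t^{-1}\sum_{i\le t}u_i\to0$.
\end{lemma}

\section{Proofs of main results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

\begin{proof}
Since $\ddot\ell\ge\alpha$, we have $\ell(g_{\theta_t}(x_i),y_i)-\ell(f(x_i),y_i)\ge\varepsilon_ih_t(x_i)+\frac\alpha2h_t(x_i)^2$. Substituting this into $L_t(\theta_t)\le L_t(\theta_\star)$ and grouping the rounds by query point gives
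\begin{equation*}
    \frac{\lambda_t}{2}\rho(\theta_t,\theta_{t,0})^2+\sum_{x\in\X}\Bigl(S_t(x)h_t(x)+\frac\alpha2N_t(x)h_t(x)^2\Bigr)\le\frac{\lambda_t}{2}\rho_t^2.
\end{equation*}
Unvisited points contribute zero. At every other point, apply $Sh\ge-\frac\alpha4Nh^2-\frac{S^2}{\alpha N}$, which is a rearrangement of $(\alpha Nh+2S)^2\ge0$. Multiplying by $2/\lambda_t$ gives \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

\begin{proof}
Fix $x\in\X$ and let $a_t:=\sqrt{\lambda_t\max\{N_t(x),1\}}$. This sequence is non-decreasing, and it tends to infinity because the summability condition forces $\lambda_t\to\infty$. Since $x_i$ and $a_i$ are $\F_{i-1}$-measurable, $M_t:=\sum_{i\le t}\varepsilon_i\ind[x_i=x]/a_i$ is a square-integrable martingale. The $n$th visit to $x$ occurs in a round $i\ge n$, where $a_i^2=n\lambda_i\ge n\lambda_n$. By orthogonality of the increments,
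\begin{equation*}
    \E[M_t^2]\le\sigma^2\,\E\sum_{i\le t}\frac{\ind[x_i=x]}{a_i^2}\le\sigma^2\sum_{n\ge1}\frac1{n\lambda_n}<\infty.
\end{equation*}
Thus $M_t$ converges almost surely by Lemma~\ref{lem:martingale}, and Lemma~\ref{lem:kronecker}, applied to each sample path, gives $S_t(x)/a_t\to0$. As $\X$ is finite, $w_t=\frac2\alpha\sum_x(S_t(x)/a_t)^2\to0$, where $a_t$ in each term is the sequence belonging to $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

\begin{proof}
Let $r:=\Delta/(5\kappa)$ and $p:=\Prob[\rho_0\le r]>0$. Almost surely,
\begin{equation}
    w_t\to0,\qquad
    \frac1t\sum_{i=1}^t\ind[\rho_i\le r]\to p,\qquad
    \rho_t\le\psi_0(2\log t)\ \text{ for all large }t.
    \label{eq:typical}
\end{equation}
The first statement is Lemma~\ref{lem:noise}, the second is the strong law, and the third follows from Borel--Cantelli because $\Prob[\rho_t>\psi_0(2\log t)]\le t^{-2}$. Fix a sample path satisfying \eqref{eq:typical}.

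We first show that the optimum is visited at a linear rate. For all large $t$ we have $w_t\le r^2$. If also $\rho_t\le r$, the first term of \eqref{eq:basic} gives $\rho(\theta_t,\theta_{t,0})\le\sqrt2\,r$. By Assumption~\ref{a:metric} and the triangle inequality,
\begin{equation*}
    \max_{x\in\X}|h_t(x)|\le\kappa(\sqrt2+1)r<\Delta/2,
\end{equation*}
so $x_{t+1}=x^\star$. Therefore $\liminf_tN_t(x^\star)/t\ge p$. Since $B_t\in\bigo((\log t)^{q+2\zeta})$, we can choose an integer $\tau\ge2$ such that
\begin{equation}
    N_t(x^\star)>\frac{B_t}{\Delta^2}
    \quad\text{and}\quad
    \frac{4\lambda_t}{\alpha}(\rho_t^2+w_t)\le B_t
    \qquad\text{for all }t\ge\tau.
    \label{eq:tau}
\end{equation}

We next bound the visits to a point $x\ne x^\star$. Suppose that $x_{t+1}=x$ for some $t\ge\tau$. Then $g_{\theta_t}(x)\ge g_{\theta_t}(x^\star)$, so $\Delta_x\le h_t(x)-h_t(x^\star)$ and hence $\Delta_x^2\le2h_t(x)^2+2h_t(x^\star)^2$. The second term of \eqref{eq:basic}, together with \eqref{eq:tau}, gives
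\begin{equation*}
    \Delta_x^2\min\{N_t(x),N_t(x^\star)\}\le2\sum_{x'\in\X}N_t(x')h_t(x')^2\le B_t.
\end{equation*}
By \eqref{eq:tau}, $\Delta_x^2N_t(x^\star)>B_t$, so we must have $N_t(x)\le B_t/\Delta_x^2$.

Now let $t+1\le T$ be the last round up to $T$ in which $x$ is queried; if there is none, \eqref{eq:visits} is trivial. Then $N_T(x)=N_t(x)+1$. This is at most $\tau$ if $t<\tau$. Otherwise it is at most $1+B_T/\Delta_x^2$, because $B_t$ is non-decreasing. This proves \eqref{eq:visits}, and summing over $x$ gives
\begin{equation*}
    R_T\le\tau\sum_{x\ne x^\star}\Delta_x+B_T\sum_{x\ne x^\star}\frac1{\Delta_x}\in\bigo\bigl((\log T)^{q+2\zeta}\bigr).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Take $\X=\{1,2,3\}$, $\Y=\R$, $\ell(u,y)=(u-y)^2/2$ and $y_t=f(x_t)$. Let $g(x,\theta)$ be the $x$th coordinate of $\theta$, where
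\begin{equation*}
    \theta_\star=(1,0,0),\qquad\Theta=\{\theta_\star\}\cup\{(1,2,-s):s\ge0\}.
\end{equation*}
Choose the linear kernel $k_\Theta$. Since $\Theta$ spans $\R^3$, the coordinate maps are orthonormal in $\Hs_\Theta$. Thus $k_\G(x,x')=\ind[x=x']$, and the RKHS distance $\rho$ is Euclidean. Minimizers of $L_t$ exist because $\Theta$ is closed and $L_t$ is continuous and coercive. The prior returns $\theta_\star$ with probability $1/2$, and otherwise $(1,2,-E^\zeta)$ with $E$ a standard exponential variable. The atom gives the small-ball condition for any $\deff>0$, and the tail condition holds with $\psi_0(s)=2+s^\zeta$.

Every model other than $f$ is maximized at the point $2$. Hence the point $3$ is never queried and $R_T=N_T(2)$. If $\theta_{t,0}=(1,2,-s)$, then $L_t(\theta_{t,0})=2N_t(2)$ and $L_t(\theta_\star)\ge\lambda_ts^2/2$. In such a round, either $x_{t+1}=2$ or $N_t(2)\ge\lambda_ts^2/4$.

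For $T\ge2$, consider the rounds $t\in[T/2,T)$ whose initialization has this form with $s\ge(\frac12\log T)^\zeta$. Their number $Z_T$ is binomial with mean $\mu_T=\lfloor T/2\rfloor/(2\sqrt T)\ge\sqrt T/6$. The Chernoff bound $\Prob[Z_T\le\mu_T/2]\le e^{-\mu_T/8}$ and Borel--Cantelli show that, almost surely, $Z_T\ge\sqrt T/12$ for all large $T$. Either all of these rounds are followed by a query at $2$, or the lower bound on $N_t(2)$ holds in one of them. Therefore, for all large $T$,
\begin{equation*}
    R_T\ge\min\Bigl\{\frac{\sqrt T}{12},\ \frac{\lambda_{\lceil T/2\rceil}}{4}\Bigl(\frac{\log T}{2}\Bigr)^{2\zeta}\Bigr\}\in\Omega\bigl((\log T)^{q+2\zeta}\bigr).\qedhere
\end{equation*}
\end{proof}

\end{document}
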